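\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{{\rm T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Deployment Complexity of Constrained Optimization with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic optimization problems in which the decision shifts the data distributions of both the objective and the linear constraints. Existing algorithms seek an equilibrium of retraining. We ask instead how many decisions must be deployed to find a feasible point whose cost is at most $\mu$ times the optimal cost plus $B$. The loss is nonnegative, Lipschitz in the data, and smooth and strongly convex with condition number $\kappa$. The distribution maps are Wasserstein-Lipschitz, the normalized sensitivity of the constraints is $\theta<1$, and a deployment reveals the distributions it induces. For $n$ variables, $o(n)$ constraints, and objective data that are decision-independent or range over a fixed, sufficiently large cube, we determine the exact exponential growth rate of the worst-case number of deployments for all $\mu>1$ and $B>0$. For a decision-independent objective and $B=0$, the number is
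\[
\Big(\tfrac{\sqrt A-1/\sqrt A}{\sqrt\mu-1/\sqrt\mu}\Big)^{n+o(n)},\qquad 1<\mu<A:=1+\tfrac{\kappa\theta^2}{1-\theta^2}.
\]
We then give two algorithms whose deployment bounds do not involve $n$. The first retrains on a Moreau envelope of a decision-independent objective. For one constraint or orthogonal constraints, it converges linearly to a point with ratio at most $A$, for every $\kappa$. The second allows arbitrary sensitivity in the objective. It approaches the ratio $A$, with an explicit additive term, whenever the constraint matrix has full row rank and its least singular value exceeds the constraint sensitivity. In contrast, the equilibrium of retraining can have an arbitrarily large ratio while $A$ stays bounded.
\end{abstract}

\section{Introduction}

A data-driven decision often changes the data on which it is judged. A parking price alters how long drivers stay, and a lending rule alters who applies. Performative prediction \cite{perdomo} models this effect by a map from decisions to distributions that is Lipschitz in the Wasserstein distance. The map is unknown, and one learns about it only by deploying decisions.

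The response may also change which decisions are admissible, as when demand must stay within a capacity. Wang, Liu, Parisini, Zavlanos and Johansson \cite{wang} introduced a model in which the right-hand sides of linear constraints depend on the decision. Since its optimal point is hard to compute, they studied a substitute, the constrained equilibrium point. They proved that repeated constrained minimization (RCM) converges to it when the sensitivities are small relative to the conditioning of the loss, and they bounded its distance from the optimum. This leaves the original optimization problem open. How close to the optimal cost can one get with a given number of deployments, and is the equilibrium the right point to aim for?

In this paper we address both questions for nonnegative, smooth, strongly convex losses that are Lipschitz in the data. We assume that the normalized constraint sensitivity $\theta$ is below one; otherwise even feasibility cannot be guaranteed in general. Our main result, Theorem~\ref{thm:main}, gives lower and upper bounds on the number of deployments needed for a prescribed multiplicative and additive accuracy. The two bounds have the same explicit exponential base when there are $o(n)$ constraints and the objective data are decision-independent or range over a fixed, sufficiently large cube. No rank or contraction condition is needed. For a decision-independent objective and purely multiplicative accuracy, the base exceeds one exactly when the ratio is below $A=1+\kappa\theta^2/(1-\theta^2)$.

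We next give two algorithms that work near this critical ratio with any number of constraints. Both require, for their sharpest guarantees, a constraint matrix of full row rank whose least singular value exceeds the constraint sensitivity. Neither needs the sensitivities to be small relative to the conditioning of the loss. The first is RCM applied to a Moreau envelope of a decision-independent objective, and it also certifies a lower bound on the optimal cost. The second handles decision-dependent objectives of arbitrary sensitivity. Finally, we show that for every $\kappa>1$ and $0<\theta<1$ there is an instance whose equilibrium either does not exist or has a ratio strictly above $A$.

The closest works are \cite{wang} and its sequel \cite{wang2}, which treats projected gradient descent. Both concern equilibria. Without decision-dependent constraints, equilibria are PPAD-hard to compute just beyond the contraction regime \cite{ana}, while mixed equilibria can be found for arbitrary distribution maps \cite{fp1,fp2}. Optimal points have been studied under convexity or parametric assumptions \cite{miller}, also with fixed inequality constraints \cite{yan}. Under sensitivity alone, \cite{jag} obtains regret bounds by covering the decision space, and we use the confidence bound from that work. For general Lipschitz optimization with certificates, \cite{bachoc} characterizes the query complexity up to factors exponential in the dimension. We know of no earlier result that determines the exponential base, or the best efficiently attainable ratio, for the problem of \cite{wang}.

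Our analysis also draws on several classical ideas. Constrained equilibria solve quasi-variational inequalities with a moving set \cite{ns}, and our contraction estimate uses the constant found by Wachsmuth \cite{wach} for that setting. We restore feasibility with Hoffman's bound \cite{hoffman} and Nadler's iteration \cite{nadler}. The lower bound hides a random direction, as is usual in oracle complexity \cite{ny}. The upper bound uses greedy covering \cite{lovasz} and the rate--distortion principle that an isotropic source is the hardest to quantize at a given variance \cite{ct}. The main new step reduces both bounds to the same planar extremal problem, which we solve exactly.

Section~\ref{sec:setup} states the problem. Section~\ref{sec:main} gives the deployment complexity, and Section~\ref{sec:alg} presents the two algorithms. Section~\ref{sec:rel} compares their guarantees with the equilibrium point, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

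\section{Problem Setup}\label{sec:setup}

All norms are Euclidean. We write $\Pi_K$ for projection onto a closed convex set $K$, $[\cdot]_+$ for the entrywise positive part, $\mathbf 1$ for the all-ones vector, and $W_1$ for the 1-Wasserstein distance. All distributions have finite first moments.

\subsection{Main Definitions}

The problem introduced in \cite{wang} is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\R^n}\quad & J(x):=\E_{z\sim\D(x)}[l(x,z)]\\
{\rm s.t.}\quad & Gx\le \xi(x):=\E_{w\sim\D_g(x)}[w],
\end{aligned}
\end{equation}
where $G\in\R^{d_w\times n}$, $d_w\ge1$, and $z\in\mathcal Z\subseteq\R^{d_z}$. Freezing the distributions at $x$ gives
\[
f_x(u):=\E_{z\sim\D(x)}[l(u,z)],\quad K(x):=\{u:Gu\le\xi(x)\}.
\]
The feasible set $\F:=\{x:x\in K(x)\}$ is in general nonconvex. We denote an optimal point by $x_o$ and put $J^*:=J(x_o)$. A \emph{constrained equilibrium point} is a point $x_s$ that minimizes $f_{x_s}$ over $K(x_s)$.

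\begin{definition}(Deployment).
An algorithm knows $l$, $G$ and the constants in the assumptions below. Deploying a point $x\in\R^n$, feasible or not, reveals $\D(x)$ and $\D_g(x)$.
\end{definition}

This is the feedback used by the algorithms in \cite{wang,wang2}.

\begin{definition}(Approximate Optimal Point).
A point $x$ is $(\mu,B)$-optimal if $x\in\F$ and $J(x)\le\mu J^*+B$.
\end{definition}

\subsection{Key Assumptions and Preliminary Results}

\begin{assumption}\label{as:loss}
For each $z\in\mathcal Z$, the function $l(\cdot,z)$ is nonnegative, $\gamma$-strongly convex and $\beta$-smooth.
\end{assumption}

\begin{assumption}\label{as:lip}
For each $x$, the function $l(x,\cdot)$ is $L_z$-Lipschitz, where $L_z>0$.
\end{assumption}

\begin{assumption}\label{as:sens}
The maps $\D$ and $\D_g$ are Lipschitz with respect to $W_1$, with constants $\epsilon\ge0$ and $\epsilon_g>0$.
\end{assumption}

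Apart from nonnegativity, which makes ratios meaningful, these assumptions appear in \cite{wang}. Put $\kappa:=\beta/\gamma$, $L:=L_z\epsilon$ and
\begin{gather*}
\sigma_+:=\min\{\|G^\T\lambda\|:\lambda\ge0,\ \|\lambda\|=1\},\\
\theta:=\frac{\epsilon_g}{\sigma_+},\qquad
\bar\theta:=\frac{\epsilon_g}{\sqrt{\lambda_{\min}(GG^\T)}},
\end{gather*}
where a zero denominator gives $+\infty$. We have $\theta\le\bar\theta$, with equality when $G$ has one row or orthogonal rows. The number $\theta$ can be finite when $G$ is rank deficient. For comparison, the convergence condition of \cite[Theorem 1]{wang} reads
\begin{equation}\label{eq:old}
\epsilon\beta_z/\gamma+\sqrt\kappa\,\bar\theta<1,
\end{equation}
where $\beta_z$ is the Lipschitz constant of $\nabla_xl$ in $z$. For $0<\vartheta<1$ define
\[
a_\vartheta:=\frac{L}{\sqrt{2\gamma(1-\vartheta^2)}},\qquad
b_\vartheta:=\frac{\vartheta\sqrt\kappa}{\sqrt{1-\vartheta^2}}.
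\]
When $\theta<1$ we write $a:=a_\theta$, $b:=b_\theta$ and $A:=1+b^2$.

The first lemma collects known facts. Part (a) is the confidence bound of \cite{jag}, and part (b) is a form of Hoffman's bound \cite{hoffman}.

\begin{lemma}\label{lem:basic}
Suppose Assumptions~\ref{as:loss}--\ref{as:sens} hold and $\sigma_+>0$.

(a) $|f_x(u)-f_{\tilde x}(u)|\le L\|x-\tilde x\|$, and $\xi$ is $\epsilon_g$-Lipschitz.

(b) Every polyhedron $\{u:Gu\le h\}$ is nonempty, and its distance from $y$ is at most $\|[Gy-h]_+\|/\sigma_+$. In particular,
\begin{equation}\label{eq:hoff}
\dist(u,K(x))\le\theta\|u-x\|\quad\text{for }u\in\F,\ x\in\R^n.
\end{equation}

(c) If $g\ge0$ is $\beta$-smooth, then $\|\nabla g\|^2\le2\beta g$, and $\sqrt g$ is $\sqrt{\beta/2}$-Lipschitz.
\end{lemma}

Algorithm~\ref{alg:repair} turns any point into an exactly feasible one. Its sequential mode is Nadler's iteration \cite{nadler} with a small margin.

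\begin{algorithm}[t]
\caption{Repair}\label{alg:repair}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Point $y$, precision $\iota\in(0,1]$, mode.
\STATE Deploy $x^0=y$; set $d_0=\dist(y,K(y))$; if $d_0=0$, return $y$;
\STATE $\zeta=\iota d_0\sigma_+/\sqrt{d_w}$;
\FOR{$j=0,1,\ldots$}
\STATE Project $x^j$ (sequential mode) or $y$ (anchored mode) onto $\{u:Gu\le\xi(x^j)-\zeta\mathbf 1\}$ to obtain $x^{j+1}$;
\STATE Deploy $x^{j+1}$; if $\epsilon_g\|x^{j+1}-x^j\|\le\zeta$, return $x^{j+1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:repair}
Suppose Assumption~\ref{as:sens} holds. Let $q=\theta$ in sequential mode and $q=\bar\theta$ in anchored mode. If $q<1$, Algorithm~\ref{alg:repair} returns $x\in\F$ after at most
\begin{equation}\label{eq:count}
3+(1-q)^{-1}\ln(2\sqrt{d_w}/\iota)
\end{equation}
deployments. Moreover $d_0\le2\dist(y,\F)$, and in sequential mode
\begin{equation}\label{eq:seq}
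\|x-y\|\le\frac{(1+\iota)d_0}{1-\theta}\le\frac{4\dist(y,\F)}{1-\theta}.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}. For $\theta<1$ they show that $\F$ is nonempty and closed and that $J$ is continuous and coercive, so $x_o$ exists.

\section{Deployments Needed to Approximate Optimal Points}\label{sec:main}

A \emph{target} is a pair $(\mu,B)$ with $\mu>1$ and $B\ge0$, where $B>0$ is required if $\epsilon>0$. Define
\begin{equation}\label{eq:sstar}
\nu:=\Big(\frac{a^2}{B}+\frac{\mu b^2}{\mu-1}\Big)^{-1},\quad
s_*:=\sqrt{\nu(\mu\nu+\mu-1)},
\end{equation}
with $a^2/B:=0$ when $a=0$. For a class $\mathcal P$ of distributions on $\mathcal Z$, let $\mathcal N_{\mathcal P}(\delta)$ be the least size of a $\delta$-net of $\mathcal P$ in $W_1$. The following is our main result, and its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix $\gamma,\beta,L_z,\epsilon$, a number $\theta\in(0,1)$ and a target $(\mu,B)$. Let $G$ and $\epsilon_g$ satisfy $\epsilon_g/\sigma_+=\theta$, and let $N:=n-\operatorname{rank}G$.

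(i) Suppose $s_*<1$ and $N\ge2$. There is a loss satisfying Assumptions~\ref{as:loss} and \ref{as:lip}, with $\mathcal Z$ a compact interval depending only on the fixed parameters, that has the following property. If a randomized algorithm makes at most $T$ deployments and returns a $(\mu,B)$-optimal point with probability at least $1/2$ for all maps satisfying Assumption~\ref{as:sens}, then
\[
T\ge s_*^{-(N-1)}-1.
\]

(ii) Let $0<s<\min\{s_*,1\}$. Suppose Assumptions~\ref{as:loss}--\ref{as:sens} hold and $\D$ takes values in a known class $\mathcal P$. Then a deterministic algorithm returns a $(\mu,B)$-optimal point after at most
\[
C^{d_w}\,\mathcal N_{\mathcal P}(1/C)\;n^5s^{-N}
\]
deployments, where $C$ depends only on $s$ and the fixed parameters. If $s_*>1$, the factor $n^5s^{-N}$ can be replaced by $n$.
\end{theorem}

If $\epsilon=0$, one deployment reveals $\D$, so we may take $\mathcal N_{\mathcal P}=1$. If $\mathcal Z$ is a fixed compact set, the class of all distributions on it is compact in $W_1$, so $\mathcal N_{\mathcal P}$ is finite and independent of $n$. Letting $s$ increase to $\min\{s_*,1\}$ gives matching exponents.

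\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:main}, let $n\to\infty$ along any sequence of matrices with $d_w=o(n)$. Suppose that $\epsilon=0$, or that $\mathcal Z$ is a fixed, sufficiently large cube. In the worst case over losses and maps satisfying Assumptions~\ref{as:loss}--\ref{as:sens}, the number of deployments needed to find a $(\mu,B)$-optimal point is $s_*^{-n+o(n)}$ if
\begin{equation}\label{eq:hard}
\frac{a^2}{\mu B}+\frac{b^2}{\mu-1}>1,
\end{equation}
and is at most $e^{o(n)}$ otherwise. This holds for both deterministic and randomized algorithms. For $\epsilon=0$ and $B=0$, condition \eqref{eq:hard} is $\mu<A$, and
\begin{equation}\label{eq:base}
\frac1{s_*}=\frac{\sqrt A-1/\sqrt A}{\sqrt\mu-1/\sqrt\mu}.
\end{equation}
\end{corollary}

Here we used that $s_*<1$ is equivalent to $\nu<1/\mu$, which is \eqref{eq:hard}. Thus the constraint matrix affects the exponent only through $\sigma_+$. For a bounded number of constraints, the complexity is $O(n)$ when \eqref{eq:hard} is strictly reversed and exponential when it holds. As $\theta\to0$ and then $\mu\to1$, the quantity $1/s_*$ tends to $L^2/(2\gamma B)$.

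The upper bound rests on a geometric fact. If a point $y$ satisfies $Gy=Gx_o$, then some feasible point differs from $y$ by a vector in the row space of $G$ of length at most $\theta\|y-x_o\|/\sqrt{1-\theta^2}$. The search therefore becomes a quantization problem in $\ker G$. Strong convexity shows that no loss is harder to quantize than the quadratic used in the lower bound.

\begin{remark}\label{rem:theta}
The hard loss has $\beta_z=0$, so part (i) applies even inside the regime \eqref{eq:old}, where the equilibrium is found at a linear rate. The same construction shows that $\theta<1$ is necessary. If $\theta\ge1$ and $N\ge2$, no finite budget of deployments finds a feasible point with probability $1/2$ on all feasible instances.
\end{remark}

\section{Algorithms that Approach the Critical Ratio}\label{sec:alg}

Theorem~\ref{thm:main}(ii) counts deployments only. Its algorithm performs exponential offline computation, and its bound is exponential in $d_w$. The algorithms in this section use convex minimizations and gradient steps, and they restrict neither $d_w$ nor $\mathcal Z$. Any known lower bound on $\sigma_+$, such as $\sqrt{\lambda_{\min}(GG^\T)}$, may replace $\sigma_+$ in them, with $\theta$ redefined accordingly.

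\subsection{Smoothed Repeated Constrained Minimization}

Let $\epsilon=0$, so that $J=f_x=:f$ for all $x$. The Moreau envelope of $f$ is
\[
f^\rho(x):=\min_y\Big\{f(y)+\frac\rho2\|x-y\|^2\Big\}.
\]
Smoothed RCM, given in Algorithm~\ref{alg:srcm}, retrains on $f^\rho$ in place of $f$. Each iteration takes one deployment and one convex minimization in $(x,y)$. The next theorem is proved in Appendix~\ref{app:srcm}.

\begin{algorithm}[t]
\caption{Smoothed RCM}\label{alg:srcm}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0$, $\vartheta\in(0,1)$; set $\rho=\gamma(1-\vartheta^2)/\vartheta^2$.
\FOR{$t=0,1,\ldots$}
\STATE $x_{t+1}=\argmin_x f^\rho(x)\quad{\rm s.t.}\quad Gx\le\xi(x_t)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:srcm}
Suppose $\epsilon=0$ and Assumptions~\ref{as:loss}--\ref{as:sens} hold. Let $\vartheta\in[\theta,1)$ satisfy
\[
q:=\bar\theta\,(1+\vartheta^2)/(2\vartheta)<1.
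\]
Then there is a point $\bar x\in\F$, independent of $x_0$, such that $\|x_t-\bar x\|\le q^t\|x_0-\bar x\|$ and
\begin{equation}\label{eq:sandwich}
f^\rho(\bar x)\le J^*\le J(\bar x)\le(1+b_\vartheta^2)\,f^\rho(\bar x).
\end{equation}
\end{theorem}

Whenever $\bar\theta<1$, the choice $\vartheta=\bar\theta$ is admissible and gives $q=(1+\bar\theta^2)/2$. Unlike \eqref{eq:old}, neither this condition nor the rate involves $\kappa$. The first inequality in \eqref{eq:sandwich} is a computable lower bound on the global optimum of a nonconvex problem.

If $\theta<1$ and $\bar\theta<2\theta/(1+\theta^2)$, we may take $\vartheta=\theta$. This covers one constraint and orthogonal constraints for all $\theta<1$. The ratio is then $A$, and by Theorem~\ref{thm:main}(i) every smaller ratio requires a number of deployments exponential in $N$.

\subsection{Repeated Repair and Descent}

When $\epsilon$ is large, we do not try to reach a fixed point. Instead, each repair yields an affine lower bound on $J$ over all of $\F$, and we descend along its slope.

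Let $\theta<1$. If $\bar\theta<1$, use the anchored mode of Algorithm~\ref{alg:repair} and put $\theta_0:=\theta$. Otherwise use the sequential mode and put
\[
\theta_0:=\theta/\sqrt{\theta^2+(1-\theta)^2}\in[\theta,1).
\]
Fix $\vartheta\in(\theta_0,1)$ and $\iota:=(1-\theta_0/\vartheta)/4$. Suppose the repair of $y$ returns $x$, and let $d:=\|x-y\|$. Let $e_x$ and $e_y$ be the unit vectors pointing to $y$ from $\Pi_{K(x)}(y)$ and $\Pi_{K(y)}(y)$, respectively. Set $v:=0$ if $d=0$, and otherwise
\begin{equation}\label{eq:v}
v:=\begin{cases}
\dfrac{d}{\vartheta\theta}\,e_x&\text{(anchored)},\\[2mm]
\dfrac{d\sqrt{1-\vartheta^2}}{\vartheta\theta}\,e_y+y-x&\text{(sequential)}.
\end{cases}
\end{equation}
Algorithm~\ref{alg:rrd} states the method, with $L/D_t:=0$ when $L=0$. Its analysis is in Appendix~\ref{app:rrd}.

\begin{algorithm}[t]
\caption{Repeated Repair and Descent}\label{alg:rrd}
\begin{algorithmic}[1]
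\STATE \textbf{Input}: $y_1$, $\vartheta$, step size $\eta$, horizon $T$.
\FOR{$t=1,\ldots,T$}
\STATE Repair $y_t$ to obtain $x_t$, and compute $v_t$ by \eqref{eq:v};
\STATE $D_t=\max\{\|x_t-y_t\|/\vartheta,\ L/\gamma\}$;
\STATE $p_t=\nabla f_{x_t}(y_t)-\gamma(y_t-x_t)+(\gamma-L/D_t)v_t$;
\STATE $y_{t+1}=y_t-\eta p_t$;
\ENDFOR
\STATE \textbf{Output}: The point $\hat x\in\{x_1,\ldots,x_T\}$ of least cost $J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rrd}
Suppose Assumptions~\ref{as:loss}--\ref{as:sens} hold, $\theta<1$ and $\vartheta\in(\theta_0,1)$. Let
\[
\Lambda:=\beta+\frac{18\gamma}{\theta^2(1-\vartheta^2)},\qquad\eta:=\frac1{2\Lambda\sqrt T}.
\]
Then $\hat x\in\F$, and for every $\mu>1+b_\vartheta^2$,
\begin{align}
J(\hat x)\le{}&\mu J^*+\frac{\mu(\mu-1)a_\vartheta^2}{\mu-1-b_\vartheta^2}\nonumber\\
&+\mu\,\frac{2\Lambda\|y_1-x_o\|^2+J^*+2a_\vartheta^2}{\sqrt T}.\label{eq:rrd}
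\end{align}
The number of deployments in each iteration is at most \eqref{eq:count}.
\end{theorem}

Theorem~\ref{thm:rrd} needs no bound on $\epsilon$, no rank condition and no equilibrium. To compare it with the lower bound, let $\bar\theta<1$, $\vartheta\downarrow\theta$ and $T\to\infty$. Every ratio $\mu>A$ is then available. By Theorem~\ref{thm:main}(i), an additive term smaller than $(\mu-1)a^2/(\mu(\mu-A))$ needs a number of deployments exponential in $N$. The additive term in \eqref{eq:rrd} is within a factor $\mu^2$ of this limit, and it vanishes when $\epsilon=0$.

\section{Relating Equilibrium and Approximate Optimal Points}\label{sec:rel}

We now show that the constrained equilibrium point does not attain the critical ratio. The proof is in Appendix~\ref{app:eq}.

\begin{theorem}\label{thm:eq}
Let $\kappa>1$ and $\theta=2t/(1+t^2)$ with $t\in(0,1)$. There is an instance satisfying Assumptions~\ref{as:loss}--\ref{as:sens}, with $n=2$, $d_w=1$, $\epsilon=0$ and affine $\xi$, for which the following holds. If $\kappa t^2\ge1$, there is no constrained equilibrium point. If $\kappa t^2<1$, there is exactly one, and
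\[
\frac{J(x_s)}{J^*}=1+\frac{4\kappa t^2}{(1-\kappa t^2)^2}
>1+\frac{4\kappa t^2}{(1-t^2)^2}=A.
\]
\end{theorem}

For fixed $\kappa$, this ratio diverges as $\theta$ increases to $2\sqrt\kappa/(1+\kappa)$, which is the uniqueness threshold of \cite{wach}. Meanwhile $A$ stays bounded, and smoothed RCM guarantees the ratio $A$ on both sides of the threshold.

\noindent\textbf{Example.} Take one constraint, $\epsilon=0$, $\kappa=8$ and $\theta=0.6$, so that $t=1/3$. The unique equilibrium can cost $289J^*$. The limit of smoothed RCM always costs at most $5.5J^*$, and its contraction factor is $0.68$. For the ratios $4$, $2$ and $1.1$, the exponential bases in \eqref{eq:base} are approximately $1.28$, $2.71$ and $20.1$.

\section{Conclusion}\label{sec:con}

For smooth, strongly convex problems with $o(n)$ decision-dependent constraints, $\theta<1$, and objective data as in Corollary~\ref{cor:exact}, we determined the exact exponent of the number of deployments needed to approximate the optimum. Under the matrix conditions of Section~\ref{sec:alg}, two simple algorithms attain or approach the critical ratio, which the equilibrium of retraining can miss by an unbounded factor.

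The exact exponent remains open when $d_w$ is proportional to $n$, or when the objective distributions have metric entropy of order $n$ or more. Our results also assume exact observation of the distributions and allow infeasible deployments during the search.

\appendix

\subsection{Proofs of Lemmas~\ref{lem:basic} and \ref{lem:repair}}\label{app:prelim}

\emph{Lemma~\ref{lem:basic}.} Part (a) follows from Kantorovich--Rubinstein duality.

For (b), no nonzero $\lambda\ge0$ has $G^\T\lambda=0$, so the polyhedron is nonempty by Farkas' lemma. The projection $u$ of $y$ satisfies $y-u=G^\T\lambda$ with $\lambda\ge0$ and $\lambda^\T(Gu-h)=0$. Hence
\[
\|y-u\|^2=\lambda^\T(Gy-h)\le\frac{\|y-u\|}{\sigma_+}\,\|[Gy-h]_+\|.
\]
Inequality \eqref{eq:hoff} follows because $Gu-\xi(x)\le\xi(u)-\xi(x)$ for $u\in\F$.

For (c), we have $0\le g(y-\nabla g(y)/\beta)\le g(y)-\|\nabla g(y)\|^2/(2\beta)$. Substituting this gradient bound into the quadratic upper bound on $g$ gives $g(x)\le(\sqrt{g(y)}+\sqrt{\beta/2}\,\|x-y\|)^2$. \hfill$\square$

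\emph{Lemma~\ref{lem:repair}.} At termination, $Gx^{j+1}\le\xi(x^j)-\zeta\mathbf 1\le\xi(x^{j+1})$, so the output is feasible. By Lemma~\ref{lem:basic}(b), the first step has length at most $(1+\iota)d_0$. In sequential mode, the same lemma shows that each later step is at most $\theta$ times the preceding one.

In anchored mode $G$ has full row rank. The polyhedron in step $j$ is $G^+\xi(x^j)+K_0$ for a fixed convex set $K_0$, where $G^+$ is the pseudoinverse. We have
\[
\Pi_{h+K_0}(y)=y-(I-\Pi_{K_0})(y-h),
\]
and $I-\Pi_{K_0}$ is nonexpansive. So the steps shrink by the factor $\bar\theta$; see also \cite[Lemma 1]{wang2}.

In both modes the algorithm stops once $q^j\le\iota/(2\sqrt{d_w})$, which gives \eqref{eq:count}. By \eqref{eq:hoff}, $d_0\le(1+\theta)\|u-y\|$ for every $u\in\F$. Summing the step lengths gives \eqref{eq:seq}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

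Write $x=x'+x''$, where $x'$ is in the row space of $G$ and $x''\in\ker G$. Put $\tau:=\theta/\sqrt{1-\theta^2}$, so that $b=\tau\sqrt\kappa$.

\subsubsection{A planar extremal problem}

For $s\in[0,1]$, $\alpha=\sqrt{1-s^2}$ and $c,r\ge0$, define
\begin{align*}
k(m)&:=\sqrt{(m-\alpha r)^2+s^2r^2},\\
Q_s(c,r)&:=\min_{m\in\R}\big\{m^2+(c+bk(m))^2+2ak(m)\big\}.
\end{align*}
The minimum is attained in $[0,\alpha r]$, since moving $m$ toward this interval decreases both $|m|$ and $k(m)$.

\begin{lemma}\label{lem:Q}
If $s\le s_*$, then $Q_s(c,r)\le\mu(c^2+r^2)+B$ for all $c,r\ge0$. If $s>s_*$, this inequality fails for some $c,r\ge0$. When $a>0$, such $c$ and $r$ can be bounded independently of $s$.
\end{lemma}

\begin{proof}
Let $\mathbf e=(1,0)$ and $\mathbf v=(\alpha,s)$, so that $k(m)=\|r\mathbf v-m\mathbf e\|$. The quantity $(c+bk)^2+2ak$ is the maximum of
\[
2pc-p^2+2\langle\psi,r\mathbf v-m\mathbf e\rangle
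\]
over the convex set $\{(p,\psi)\in\R\times\R^2:p\ge0,\ \|\psi\|\le a+bp\}$. After adding $m^2$, this function is convex and coercive in $m$, and its negative is convex and coercive in $(p,\psi)$ on that set. The minimax theorem gives
\[
Q_s(c,r)=\max_{p,\psi}\big\{2pc-p^2+2r\langle\psi,\mathbf v\rangle-\langle\psi,\mathbf e\rangle^2\big\}.
\]
We may take $\langle\psi,\mathbf v\rangle\ge0$. Subtract $\mu(c^2+r^2)$ and maximize over $c,r\ge0$, which gives $c=p/\mu$ and $r=\langle\psi,\mathbf v\rangle/\mu$. Therefore
\begin{align}
&\sup_{c,r\ge0}\{Q_s(c,r)-\mu(c^2+r^2)\}\nonumber\\
&\qquad=\sup_{p\ge0}\{\nu_s(a+bp)^2-(1-1/\mu)p^2\},\label{eq:supQ}
\end{align}
where $\nu_s\ge0$ is the largest eigenvalue of $\mathbf v\mathbf v^\T/\mu-\mathbf e\mathbf e^\T$. This matrix has trace $1/\mu-1$ and determinant $-s^2/\mu$. Thus $\nu_s(\mu\nu_s+\mu-1)=s^2$, and $\nu_s\le\nu$ exactly when $s\le s_*$.

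By \eqref{eq:sstar} and the Cauchy--Schwarz inequality,
\[
\nu(a+bp)^2\le B+(1-1/\mu)p^2.
\]
This proves the first claim. If $a>0$, equality holds at $p=\mu bB/((\mu-1)a)$. This value does not depend on $s$, and it makes the expression in \eqref{eq:supQ} exceed $B$ whenever $\nu_s>\nu$. If $a=0$ and $\nu_s>\nu$, the supremum is infinite.
\end{proof}

\subsubsection{The lower bound}

Fix $s\in(s_*,1)$ and put $\alpha=\sqrt{1-s^2}$. By Lemma~\ref{lem:Q}, choose $c,r$ with
\[
Q_s(c,r)>V:=\mu(c^2+r^2)+B.
\]
If $L>0$, choose $\bar\phi$, independently of $s$, with $L\bar\phi>V$. If $L=0$, put $\bar\phi=1$. Let $\lambda$ attain the minimum defining $\sigma_+$, and let $e:=-G^\T\lambda/\sigma_+$. On $\mathcal Z=[0,\epsilon\bar\phi]$ take the loss
\[
l(x,z)=\frac\gamma2\|x\|^2+\frac{\beta-\gamma}2\langle e,x\rangle^2+L_zz.
\]

Put $c_0=c\sqrt{2/\beta}$ and $r_0=r\sqrt{2/\gamma}$. For a unit vector $\omega\in\ker G$, define $u_\omega:=c_0e+r_0\omega$ and
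\begin{align*}
\phi_0(x)&:=\sqrt{\|x'-c_0e\|^2+(\|x''\|-\alpha r_0)^2+s^2r_0^2},\\
\phi_\omega(x)&:=\min\{\phi_0(x),\|x-u_\omega\|\}.
\end{align*}
Both functions are 1-Lipschitz. For $\phi\in\{\phi_0,\phi_\omega\}$, let $\D(x)$ and $\D_g(x)$ be the point masses at
\[
\epsilon\min\{\phi(x),\bar\phi\}\quad\text{and}\quad c_0Ge-\epsilon_g\phi(x)\lambda.
\]
Assumptions~\ref{as:loss}--\ref{as:sens} hold. In the instance $\phi_\omega$, the point $u_\omega$ is feasible, so $J^*\le c^2+r^2$.

We claim that no point $x$ with $\phi_\omega(x)=\phi_0(x)$ is $(\mu,B)$-optimal in this instance. Suppose such an $x$ is feasible. Let $h=\langle e,x\rangle-c_0$, $m=\sqrt{\gamma/2}\,\|x''\|$ and $k_0=\sqrt{2/\gamma}\,k(m)$. Multiplying the constraint by $\lambda^\T$ gives
\[
h\ge\theta\phi_0(x)\ge\theta\sqrt{h^2+k_0^2}.
\]
Hence $h\ge\tau k_0$ and $\phi_0(x)\ge k_0/\sqrt{1-\theta^2}$. It follows that
\begin{align*}
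l(x,0)+L\phi_0(x)&\ge m^2+(c+bk(m))^2+2ak(m)\\
&\ge Q_s(c,r)>V.
\end{align*}
Either $J(x)$ equals the left side, or $L>0$ and $J(x)\ge L\bar\phi>V$. Since $V\ge\mu J^*+B$, the claim follows.

Next, observe that
\[
\|x-u_\omega\|^2-\phi_0(x)^2=2r_0\big(\alpha\|x''\|-\langle x'',\omega\rangle\big).
\]
For fixed $x$ and uniformly random $\omega$, the event $\phi_\omega(x)\ne\phi_0(x)$ therefore lies in a spherical cap whose base has radius $s$. The convex hull of this cap lies in the half-ball of radius $s$ on the same base. Surface area is monotone under inclusion of convex bodies, so the event has probability at most $s^{N-1}/2$.

Fix the random seed of the algorithm and run it on the instance $\phi_0$. Its deployments and output form at most $T+1$ points that do not depend on $\omega$. If $\phi_\omega=\phi_0$ at all of them, the run on $\phi_\omega$ is identical, and it fails by the claim. The success probability averaged over $\omega$ is thus at most $(T+1)s^{N-1}/2$. This gives $T+1\ge s^{-(N-1)}$, and letting $s\downarrow s_*$ proves (i).

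For Remark~\ref{rem:theta}, take $c_0=0$, $r_0=1$ and any $s\in(0,1)$. Feasibility implies $\epsilon_g\phi_\omega(x)\le\sigma_+\|x'\|$, whereas $\phi_0(x)>\|x'\|$. If $\theta\ge1$, every feasible point therefore has $\phi_\omega(x)\ne\phi_0(x)$. The same bound on $T$ follows, and we let $s\to0$.

\subsubsection{The upper bound}

By continuity, choose a target $(\mu_1,B_1)$ with $\mu_1<\mu$, and with $B_1<B$ unless both are zero, whose value of $s_*$ still exceeds $s$. If $s_*>1$, we also keep this value above one. Let $s_1$ be the minimum of that value and one.

Let $\delta\in(0,1)$ be a small constant, to be fixed at the end. Constants in $O(\cdot)$ depend only on $s$ and the fixed parameters. Those in $O_\delta(\cdot)$ may also depend on $\delta$. All repairs use the sequential mode with $\iota=1$.

\emph{Step 1: Guessing the objective and the scale.} The algorithm runs the procedure below for each $P$ in a $\delta$-net of $\mathcal P$, with $f:=\E_{z\sim P}[l(\cdot,z)]$. If $\epsilon=0$, it uses only $P=\D(0)$. It returns the repaired point of least cost.

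Translate coordinates so that $f$ is minimized at $0$. Repair $0$ to obtain $x^0$, and set
\[
U:=J(x^0)+B\ge J^*+B,\qquad R:=\sqrt{2U/\gamma}.
\]
If $U=0$, then $x^0$ is optimal. If $f(0)>U$, discard $P$.

Call $P$ \emph{correct} if $W_1(P,\D(x_o))\le\delta$. Put $\delta_0=L_z\delta$ if $\epsilon>0$ and $\delta_0=0$ otherwise. Then $\delta_0=O(\delta B)$, and we take $\delta$ small enough that $\delta_0\le B$. For a correct $P$ and all $x$,
\begin{equation}\label{eq:guess}
\begin{aligned}
f(x_o)&\le J^*+\delta_0,\\
J(x)&\le f(x)+L\|x-x_o\|+\delta_0.
\end{aligned}
\end{equation}
Strong convexity gives $f(0)+\frac\gamma2\|x_o\|^2\le J^*+B\le U$. So a correct $P$ is not discarded, and $\|x_o\|\le R$. By \eqref{eq:seq}, $\|x^0\|=O(\|x_o\|)$. Since $L=O(\sqrt B)$, smoothness and \eqref{eq:guess} give, for a correct $P$,
\begin{equation}\label{eq:U}
U=O(J^*+B),\qquad L=O(R).
\end{equation}

\emph{Step 2: A distortion function.} Let $g(x):=f(x)-\frac\gamma2\|x''\|^2$. This function is convex, nonnegative and $\beta$-smooth. For points $y,u$ with $y'=u'$, put $k=\sqrt{\gamma/2}\,\|y-u\|$ and
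\[
H(y,u):=\frac\gamma2\|y''\|^2+\big(\sqrt{g(y)}+bk\big)^2+2ak.
\]
Let $h$ be in the row space with $\|h\|\le\tau\|y-u\|$. Then $\sqrt{\beta/2}\,\|h\|\le bk$. Since $h\perp y-u$, we also have $L\|y+h-u\|\le2ak$. Lemma~\ref{lem:basic}(c) applied to $g$ yields
\begin{equation}\label{eq:H}
f(y+h)+L\|y+h-u\|\le H(y,u).
\end{equation}

\emph{Step 3: Quantization on average.} Let $\mathcal U$ be a nonempty finite subset of a translate of $\ker G$, and let $u$ be uniform on $\mathcal U$. We construct a map $u\mapsto y(u)\in\operatorname{conv}\mathcal U$ such that
\begin{equation}\label{eq:avg}
\E H(y(u),u)\le\mu_1\E f(u)+B_1.
\end{equation}
The map takes $O((1+\ln|\mathcal U|)n^{5/2}s^{-N})$ values, and only one value if $s_1=1$.

Let $\bar u=\E u$ and $\bar r^2=\E\|u-\bar u\|^2$. If $\bar r=0$, take $y(u)=u$. Otherwise we first partition $\mathcal U$ into cells so that the mean $\hat u$ of the cell containing $u$ satisfies
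\begin{equation}\label{eq:cells}
\E\|u-\hat u\|^2=t^2\bar r^2\quad\text{for some }t\in[0,s_1].
\end{equation}
If $s_1=1$, a single cell suffices.

If $s_1<1$, define $\eta>0$ by $(1+2\eta)s=s_1$, and put $r_j=\eta\bar r(1+\eta)^j$ for $j\ge0$. Assign $u$ to the least $j$ with $\|u-\bar u\|\le r_j$. Then $r_j\le(1+\eta)\|u-\bar u\|+\eta\bar r$. Only $O(1+\ln|\mathcal U|)$ indices occur, because $\|u-\bar u\|\le\bar r\sqrt{|\mathcal U|}$.

By Rogers' theorem \cite{rogers}, for fixed $s\in(0,1)$ an $N$-dimensional ball of radius $r_j$ is covered by $O(N^{5/2}s^{-N})$ balls of radius $sr_j$. For each $j$, cover the ball about $\bar u$ in this way, and assign each point with index $j$ to one covering ball that contains it. These assignments define the cells. By Minkowski's inequality, the root mean square distance to the assigned centers is at most $s(1+2\eta)\bar r=s_1\bar r$. Replacing centers by cell means cannot increase this distance, which proves \eqref{eq:cells}.

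Now let $r=\sqrt{\gamma/2}\,\bar r$, $c^2=\E g(u)$ and $\alpha=\sqrt{1-t^2}$. Write a minimizer in the definition of $Q_t(c,r)$ as $m=\chi\alpha r$ with $\chi\in[0,1]$, and set
\[
y(u):=\bar u+\chi(\hat u-\bar u).
\]
The centered random vectors $u-\hat u$ and $\hat u-\bar u$ are orthogonal in $L^2$. This fact and Jensen's inequality give
\begin{align*}
\tfrac\gamma2\E\|y''\|^2&=\tfrac\gamma2\|\bar u''\|^2+m^2,\\
\tfrac\gamma2\E\|y-u\|^2&=t^2r^2+(\alpha r-m)^2,\\
\E g(y)&\le(1-\chi)g(\bar u)+\chi\E g(\hat u)\le c^2.
\end{align*}
By Minkowski's inequality, $\E k\le(\E k^2)^{1/2}$, and Lemma~\ref{lem:Q} for the target $(\mu_1,B_1)$,
\begin{align*}
\E H(y(u),u)&\le\tfrac\gamma2\|\bar u''\|^2+Q_t(c,r)\\
&\le\mu_1\big(\tfrac\gamma2\|\bar u''\|^2+c^2+r^2\big)+B_1.
\end{align*}
The expression in parentheses equals $\E f(u)$, which proves \eqref{eq:avg}.

\emph{Step 4: Quantization in the worst case.} Let $\mathcal S'$ and $\mathcal S''$ be $\delta R$-nets of the radius-$R$ balls about $0$ in the row space and the kernel. Their sizes are at most $(3/\delta)^{d_w}$ and $(3/\delta)^N$. Fix $u'\in\mathcal S'$.

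On $u'+\mathcal S''$ we have $f(u)\le f(0)+\beta R^2=O(U)$. For any nonempty subset $\mathcal U$, Step 3 therefore gives a random variable $H(y(u),u)-\mu_1f(u)-B_1$ that has nonpositive mean and is at least $-C_1U$, where $C_1=O(1)$. By Markov's inequality, at least a fraction $\delta/(C_1+\delta)$ of $\mathcal U$ satisfies
\begin{equation}\label{eq:served}
H(y,u)\le\mu_1f(u)+B_1+\delta U
\end{equation}
with $y=y(u)$.

Start with $\mathcal U=u'+\mathcal S''$, remove these points, and repeat. After $O_\delta(n)$ rounds none remain. We obtain a set $\mathcal Y(u')\subseteq u'+\operatorname{conv}\mathcal S''$ such that every $u\in u'+\mathcal S''$ satisfies \eqref{eq:served} for some $y\in\mathcal Y(u')$. Its size is $O_\delta(n^5s^{-N})$, or $O_\delta(n)$ if $s_1=1$. Constructing it takes no deployments.

\emph{Step 5: Deployment.} Let $\mathcal H$ be a $\delta R$-net of the radius-$2\tau R$ ball about $0$ in the row space. The algorithm repairs $y+h$ for all $u'\in\mathcal S'$, $y\in\mathcal Y(u')$ and $h\in\mathcal H$. Each repair takes $O(1+\ln d_w)$ deployments, and $|\mathcal H|\le(1+4\tau/\delta)^{d_w}$. This gives the stated count.

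To bound the cost, let $P$ be correct. Choose $u'\in\mathcal S'$ and $u''\in\mathcal S''$ within $\delta R$ of $x_o'$ and $x_o''$, and put $u=u'+u''$. Let $y\in\mathcal Y(u')$ satisfy \eqref{eq:served}, and put $\tilde y:=x_o'+y''$. On the row space, consider
\[
\Phi(h):=\Pi_{K(\tilde y+h)}(\tilde y)-\tilde y.
\]
This map takes values in the row space. It is continuous, because projection onto a polyhedron is continuous in its right-hand side. Since $G\tilde y=Gx_o\le\xi(x_o)$, Lemma~\ref{lem:basic} gives
\[
\|\Phi(h)\|\le\theta\|\tilde y+h-x_o\|=\theta\sqrt{\|h\|^2+\|\tilde y-x_o\|^2}.
\]
Thus $\Phi$ maps the ball of radius $\tau\|\tilde y-x_o\|$ into itself. By Brouwer's theorem it has a fixed point $\tilde h$, and then $\tilde y+\tilde h\in\F$.

We have $\|\tilde y-x_o\|\le\|y-u\|+\delta R$. Shrinking $\tilde h$ by at most $\tau\delta R$ therefore gives a vector $h$ with $\|h\|\le\tau\|y-u\|\le2\tau R$ and $\dist(y+h,\F)=O(\delta R)$. One of the repairs starts within $\delta R$ of $y+h$. By \eqref{eq:seq}, its output $\hat x\in\F$ lies within $O(\delta R)$ of $y+h$.

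All these points have norm $O(R)$, and on such a ball $f$ is $O(R)$-Lipschitz. Combining \eqref{eq:guess}, \eqref{eq:U}, \eqref{eq:H} and \eqref{eq:served} gives
\begin{align*}
J(\hat x)&\le f(y+h)+L\|y+h-u\|+O(\delta U)\\
&\le\mu_1f(u)+B_1+O(\delta U)\\
&\le\mu_1J^*+B_1+O(\delta)(J^*+B).
\end{align*}
For a sufficiently small constant $\delta$, this is at most $\mu J^*+B$, which proves (ii). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:srcm}}\label{app:srcm}

Note that $\rho+\gamma=\gamma/\vartheta^2$. The envelope $f^\rho$ is strongly convex and differentiable. If $y$ attains the minimum defining $f^\rho(x)$, then $\nabla f^\rho(x)=\rho(x-y)=\nabla f(y)$.

Let $x^+,\tilde x^+$ be the updates of $x,\tilde x$, and let $y,\tilde y$ attain $f^\rho(x^+),f^\rho(\tilde x^+)$. Put $X=x^+-\tilde x^+$ and $Y=X-(y-\tilde y)$. Since $\bar\theta$ is finite, $G$ has full row rank. So $K(x)=K(\tilde x)+h$ for some $h$ with $\|h\|\le\bar\theta\|x-\tilde x\|$.

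Testing the two optimality conditions at $\tilde x^++h$ and $x^+-h$ gives $\langle Y,X\rangle\le\langle Y,h\rangle$. Strong convexity of $f$ gives $\rho\langle Y,X-Y\rangle\ge\gamma\|X-Y\|^2$, that is,
\begin{align*}
(\rho+2\gamma)\langle Y,X\rangle&\ge\gamma\|X\|^2+(\rho+\gamma)\|Y\|^2\\
&\ge2\sqrt{\gamma(\rho+\gamma)}\,\|X\|\|Y\|.
\end{align*}
If $Y=0$, the first line forces $X=0$. Otherwise
\[
\|X\|\le\frac{\rho+2\gamma}{2\sqrt{\gamma(\rho+\gamma)}}\|h\|=\frac{1+\vartheta^2}{2\vartheta}\|h\|\le q\|x-\tilde x\|.
\]
The update is thus a contraction, and its fixed point $\bar x$ lies in $K(\bar x)$.

Let $y$ attain $f^\rho(\bar x)$, and put $e=\bar x-y$. For $u\in\F$, let $D=\|u-\bar x\|$. Optimality of $\bar x$ over $K(\bar x)$ and \eqref{eq:hoff} imply $\langle e,u-\bar x\rangle\ge-\vartheta\|e\|D$. Therefore
\begin{align*}
f(u)&\ge f(y)+\rho\langle e,u-y\rangle+\tfrac\gamma2\|u-y\|^2\\
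&\ge f(y)+\big(\rho+\tfrac\gamma2\big)\|e\|^2-\tfrac\gamma\vartheta\|e\|D+\tfrac\gamma2D^2\\
&=f^\rho(\bar x)+\tfrac\gamma2\big(D-\|e\|/\vartheta\big)^2.
\end{align*}
This proves $f^\rho(\bar x)\le J^*$. Finally, Lemma~\ref{lem:basic}(c) and the Cauchy--Schwarz inequality give
\[
f(\bar x)\le\big(\sqrt{f(y)}+\sqrt{\beta/2}\,\|e\|\big)^2\le(1+\beta/\rho)f^\rho(\bar x),
\]
and $\beta/\rho=b_\vartheta^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rrd}}\label{app:rrd}

Consider one iteration and omit the index $t$. We first show that
\begin{equation}\label{eq:cut}
\|u-x\|^2\ge d^2/\vartheta^2+2\langle v,u-y\rangle\quad\text{for all }u\in\F.
\end{equation}
This is trivial for $d=0$, so let $d>0$.

In anchored mode, put $d_1=\dist(y,K(x))$. The stopping rule and Lemma~\ref{lem:basic}(b) show that $\Pi_{K(x)}(y)$ is within $2\iota d_0$ of the last polyhedron used. Thus $d\le d_1+2\iota d_0\le d_1+4\iota d$, so $d_1\ge\theta d/\vartheta>0$. By \eqref{eq:hoff} and convexity of the distance function,
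\[
\|u-x\|\ge d/\vartheta+\langle e_x,u-y\rangle/\theta.
\]
Substituting this into $\|u-x\|^2\ge2(d/\vartheta)\|u-x\|-d^2/\vartheta^2$ proves \eqref{eq:cut}.

In sequential mode, put $r=d\sqrt{1-\vartheta^2}/\vartheta$. The definitions of $\theta_0$ and $\iota$ give $\sqrt{1-\vartheta^2}/\vartheta\le(1-4\iota)(1-\theta)/\theta$. So \eqref{eq:seq} yields $r\le d_0/\theta$. Applying the preceding argument to $K(y)$ gives
\[
\|u-y\|^2\ge r^2+2(r/\theta)\langle e_y,u-y\rangle.
\]
Adding $2\langle y-x,u-y\rangle+d^2$ proves \eqref{eq:cut}. In both modes, $\|v\|\le2d/(\vartheta\theta)$.

We now derive the affine lower bound. Let $\chi=\gamma-L/D\in[0,\gamma]$. For $u\in\F$, Lemma~\ref{lem:basic}(a) and Young's inequality give
\begin{align*}
J(u)&\ge f_x(u)-L\|u-x\|\\
&\ge\Big[f_x(u)-\frac\gamma2\|u-x\|^2\Big]+\frac\chi2\|u-x\|^2-\frac{LD}2.
\end{align*}
The bracket is convex in $u$, so it is at least its linearization at $y$. Apply \eqref{eq:cut} to the next term, noting that either $\chi=0$ or $D=d/\vartheta$. Since $d\le\vartheta D$, we obtain
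\begin{equation}\label{eq:minor}
J(u)\ge\Psi+\langle p,u-y\rangle\quad\text{for all }u\in\F,
\end{equation}
where
\[
\Psi:=f_x(y)+k^2-2a_\vartheta k,\qquad k:=D\sqrt{\gamma(1-\vartheta^2)/2}.
\]

The number $\Psi$ controls both the cost of $x$ and the size of $p$. First, Lemma~\ref{lem:basic}(c) gives
\begin{align}
J(x)&\le\big(\sqrt{f_x(y)}+b_\vartheta k\big)^2\le\mu f_x(y)+\frac{\mu b_\vartheta^2k^2}{\mu-1}\nonumber\\
&\le\mu\Psi+\frac{\mu(\mu-1)a_\vartheta^2}{\mu-1-b_\vartheta^2},\label{eq:round}
\end{align}
where the last step maximizes a concave quadratic in $k$. Second, $\|p\|\le\sqrt{2\beta f_x(y)}+3\gamma D/\theta$. The Cauchy--Schwarz inequality then gives
\[
\|p\|^2\le2\Lambda\big(f_x(y)+k^2/2\big)\le2\Lambda(\Psi+2a_\vartheta^2).
\]

Taking $u=x_o$ in \eqref{eq:minor}, we find
\begin{align*}
\|y_{t+1}-x_o\|^2\le{}&\|y_t-x_o\|^2-2\eta(1-\eta\Lambda)(\Psi_t-J^*)\\
&+2\eta^2\Lambda(J^*+2a_\vartheta^2).
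\end{align*}
Summing over $t$ and using $\eta\Lambda\le1/2$ gives
\[
\min_{t\le T}\Psi_t\le J^*+\frac{2\Lambda\|y_1-x_o\|^2+J^*+2a_\vartheta^2}{\sqrt T}.
\]
Together with \eqref{eq:round}, this proves \eqref{eq:rrd}. Feasibility and the deployment count follow from Lemma~\ref{lem:repair}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:eq}}\label{app:eq}

Take $l(x,z)=\frac12(\beta x_1^2+\gamma x_2^2)$ and $G=-(1,t)$. Let $\D_g(x)$ be the point mass at
\[
\xi(x)=Gx+\frac{1-t^2}{1+t^2}(x_1-tx_2-1).
\]
Then $\|\nabla\xi\|=2t/\sqrt{1+t^2}=\theta\|G\|$. The feasible set is $\{x_1-tx_2\ge1\}$, so $J^*=\beta/(2(1+\kappa t^2))$.

The KKT conditions of the frozen problem show that an equilibrium has the form $x_s=m(1,\kappa t)$ with $m\ge0$. Feasibility requires $m(1-\kappa t^2)\ge1$, which is impossible if $\kappa t^2\ge1$. Otherwise $m>0$, and complementary slackness forces $m=1/(1-\kappa t^2)$. This point satisfies all the KKT conditions, and
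\[
\frac{J(x_s)}{J^*}=\Big(\frac{1+\kappa t^2}{1-\kappa t^2}\Big)^2=1+\frac{4\kappa t^2}{(1-\kappa t^2)^2}.
\]
The formula for $A$ follows from $\theta/\sqrt{1-\theta^2}=2t/(1-t^2)$. \hfill$\square$

\end{document}
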